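# A Sharp Memory–Data Threshold for Training Embeddings in Click-Through Rate Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The embedding table of a click-through rate (CTR) model can be served with a few bits per weight. We ask how many bits are needed to *train* it, by any method. We study one-pass training of a logistic dot-product model with $n$ users and $n$ items, and we determine the exact boundary between possible and impossible when the interactions are weak. Once memory is the bottleneck, the number of samples per weight times the number of bits per weight must exceed an explicit multiple of $\log n$. Below the boundary, every algorithm fails asymptotically to improve on a constant prediction. Above it, storing the raw samples of a subset of the IDs succeeds. At a fixed small interaction strength, the same law holds up to constant factors. Thus training at the optimal order of sample size takes $\Theta(\log n)$ bits per weight, although inference takes $O(1)$.

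## 1 Introduction

A CTR model looks up an embedding for each categorical feature of a sample and predicts a click from the interactions of these embeddings. Nearly all of its parameters sit in the embedding table, so the table determines how much hardware training requires. The main ways to shrink it are hashing (Shi et al. 2020), pruning (Deng et al. 2021), and low-precision storage, possibly with a full-precision cache (Yang et al. 2020).

Li et al. (2023) argue that compression should apply during training as well as after it. Their adaptive low-precision training (ALPT) keeps an integer table with a learned step size per row. It matches full-precision accuracy at 8 bits and loses accuracy at lower widths. Their theory compares two rounding rules on a convex loss. This leaves the underlying question open: **how small can the training state be, and how much extra data does a smaller state cost?**

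Convex analysis misses the central difficulty. A click says something about a user's embedding only if something is already known about the item's embedding, and conversely. At the start neither is known. We show that this cold start has an exact price in memory. Our contributions are the following.

(1) We prove a lower bound for all one-pass training algorithms. It allows arbitrary codebooks, caches, hash functions and optimizer states, and unlimited computation. It applies even when the memory can hold a constant fraction of the training set.

(2) We give a matching algorithm. Let $2\beta$ be the standard deviation of the logit. For weak interactions, the boundary in the memory-limited range is

$$
(\text{samples per weight})\times(\text{bits per weight})=\frac{\log_2 n}{4\beta^4}.
$$

(3) For fixed small $\beta$, we show that this law governs accurate prediction up to constant factors. In particular, no fixed bit width allows training from a bounded number of samples per weight.

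## 2 Preliminaries

Section 2.1 defines the data, Section 2.2 the training algorithms, and Section 2.3 the scaling.

### 2.1 Embedding model

The table $X\in\mathbb R^{2n\times d}$ has independent $\mathcal N(0,1)$ entries. It consists of a user block $U$ and an item block $V$, and the score matrix is $\Theta=UV^\top$. A sample $(i,j,y)$ is a uniformly random user–item pair with a label $y\in\{\pm1\}$ satisfying

$$
\mathbb E[y\mid X,i,j]=\tanh(\rho\,\Theta_{ij}).
$$

Equivalently, the logit of a click is $2\rho\Theta_{ij}$. Samples are independent given $X$. We write $\beta=\rho\sqrt d$.

### 2.2 Training with bounded memory

A *learner* reads $T$ samples once and carries at most $S$ bits from each sample to the next. It knows the model and has a free clock and free shared randomness. Its computation within a step is unrestricted. From its final state $M$ it outputs $\hat\Theta$. Its accuracy is the explained fraction of the score variance,

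$$
R^2=1-\frac{\mathbb E\|\hat\Theta-\Theta\|_F^2}{n^2d}.
$$

The constant prediction has $R^2=0$. Rounding the true table to $O(\log(2/\varepsilon))$ bits per weight gives $R^2\ge1-\varepsilon$, so the precision needed for inference does not grow with $n$.

### 2.3 Scaling

Put $D=\rho^{-2}$. Throughout, $n\to\infty$ with

$$
D\to\infty,\qquad D=n^{o(1)},\qquad \beta\le1 .
$$

For constants $\tau,\kappa>0$, let

$$
T=\lfloor\tau nD\rfloor,\qquad S=\lfloor\kappa nD\log_2n\rfloor,\qquad \lambda=\sqrt{\tau\min\{\tau,\kappa\}} .
$$

Each ID appears about $\tau D$ times, and the memory can hold about $\kappa nD$ unordered samples.

## 3 Methodology

There are two issues: (i) which budgets permit learning, and (ii) how the memory should be spent. Section 3.1 settles the first and Section 3.2 the second. Section 3.3 explains the lower bound. Complete proofs are in Appendix A.

### 3.1 Bits and samples: what is the exchange rate?

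**Theorem 1 (sharp threshold).** *Suppose $\beta\to0$.*

*(a) If $\lambda<1$, every learner has $\limsup R^2\le0$.*

*(b) If $\lambda>1$ and $D/\log n\to\infty$, a polynomial-time learner has $\liminf R^2>0$.*

The critical amount of data is therefore $\tau^*=\max\{1,1/\kappa\}$. The value $\tau=1$ is the usual spectral threshold without a memory limit. Every $\kappa<1$ raises it, and each further halving of the memory doubles it.

**Theorem 2 (any interaction strength).** *There is an absolute constant $C$ such that the following hold for all $\beta\le1$.*

*(a) If $\lambda<1/4$, every learner has $\limsup R^2\le0$.*

*(b) A polynomial-time learner has $R^2\ge1-C(\lambda^{-1}+\beta^4)-o(1)$.*

Let $t=T/(2nd)$ and $b=S/(2nd)$ be the samples and bits per weight. Up to rounding, $\lambda^2=4\beta^4\,t\min\{t,\,b/\log_2n\}$. Substituting this into Theorem 2 gives the following.

**Corollary 1.** *For each $\varepsilon\in(0,1)$ there are $\beta_\varepsilon,C_\varepsilon>0$ with the following property. Fix $0<\beta\le\beta_\varepsilon$, and let $b=\delta\log_2n$ with fixed $0<\delta\le\beta^{-2}$. The least $t$ for which some learner attains $R^2\ge1-\varepsilon$ satisfies, for large $n$,*

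$$
\frac{1-o(1)}{64\beta^4}\cdot\frac{\log_2n}{b}\ \le\ t\ \le\ \frac{C_\varepsilon}{\beta^4}\cdot\frac{\log_2n}{b}.
$$

*If instead $b=o(\log n)$, then any positive constant $R^2$ requires $t\to\infty$.*

**Remark 1.** Theorem 1(a) also limits the logloss. Knowing $X$ reduces it from $\ln2$ by $(1+o(1))\beta^2/2$. A predictor based on $M$ reduces it by at most $\mathbb E[\mathbb E(y\mid M,i,j)^2]$, which is $o(\beta^2)$ when $\lambda<1$.

**Remark 2.** The loss here is measured against the best learner with unlimited memory, and the statements are asymptotic. They are consistent with experiments in which 8-bit training matches one particular full-precision optimizer.

### 3.2 Storing a block, then extending

Suppose we keep only the samples among a fraction $a$ of the users and a fraction $a$ of the items. They fit in memory if $a^2\tau<\kappa$. They exceed the spectral threshold if $a\tau>1$. Some $a\le1$ meets both conditions exactly when $\lambda>1$.

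Once this block is learned, integer updates extend it to the whole table. Below, $\mathrm{SR}$ denotes unbiased stochastic rounding of each coordinate to an adjacent integer, and $T'=\lfloor T/4\rfloor$.

**Algorithm 1** (parameters $a\le 1$ and $\tau'<\tau$).

1. *Store.* The block consists of the first $m=\lfloor an\rfloor$ users and items. Read $\mathrm{Poisson}(\tau'nD)$ samples. Record the first label seen for each pair of the block in $Y\in\{0,\pm1\}^{m\times m}$.
2. *Extend to users.* Zero the rows and columns of $Y$ that have more than twice the expected number of nonzero entries. Let $Q\in\mathbb R^{m\times d}$ hold its top right singular vectors. For each of the next $T'$ samples, if $j$ is in the block, add $\mathrm{SR}(y\sqrt m\,Q_j)$ to row $i$ of an initially zero integer table $\tilde U$.
3. *Extend to items.* Let $Q'\in\mathbb R^{n\times d}$ have orthonormal columns whose span contains those of $\tilde U$. For each of the next $T'$ samples, add $\mathrm{SR}(y\sqrt n\,Q'_i)$ to row $j$ of a second table $\tilde V$.
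4. Output $\hat\Theta=\frac{n^{3/2}}{\rho T'}Q'\tilde V^\top$.

The state is $(Y,\tilde U,\tilde V)$, from which $Q$ and $Q'$ are computed. If the memory or the stream runs out, the output is zero. Theorem 1(b) uses only Step 1, followed by singular value thresholding.

### 3.3 Why can no other encoding do better?

A learner may mix samples, hashes and partly trained weights in any way. We show that, below the threshold, all such states have the same simple description.

Consider one column $x$ of the table. Given the state and a short piece of advice, the law of $x$ is close to a centered Gaussian. Its covariance depends only on the graph $H$ of samples that can be *decoded* from the state and the advice. Reading a batch preserves this description, by an entropy calculation. Compressing the batch preserves it too: if the undecodable samples affected the covariance, a little more advice would decode many of them.

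Each decoded sample costs $(1-o(1))\log_2n$ bits, so $H$ has at most about $\kappa nD$ edges. When $\lambda<1$, correlations decay geometrically along every subgraph of that size, apart from a negligible part. The covariance therefore stays bounded, and the scores cannot be predicted.

## 4 Related work

### 4.1 Embedding compression and quantization

Li et al. (2017, 2023) and Nikdan et al. (2026) analyze particular update rules without full-precision weights. Desai and Shrivastava (2022) observe that heavily compressed recommendation models take longer to train. Our results give a trade-off between memory and data that no update rule can avoid in our model.

### 4.2 Learning with bounded memory

Memory–sample lower bounds are known for parities (Raz 2018), tensor PCA (Dudeja and Hsu 2024), planted structures (Garg et al. 2026) and non-Gaussian component analysis (Pensia et al. 2026). Diakonikolas et al. (2019) prove a product trade-off for uniformity testing. These results concern orders of magnitude, on other problems.

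For sparse graph streams, Kapralov and Krachun (2019) prove an $\Omega(n)$ space bound for estimating the maximum cut. Liu et al. (2026) prove bounds of order $n\log n$ for finding a near-optimal cut in worst-case streams. Wu et al. (2021) show that *local* streaming algorithms fail at community detection without side information. Yun, Lelarge and Proutière (2014) give memory-limited algorithms that solve a subproblem and then extend it, and Algorithm 1 follows this pattern. We know of no earlier result that locates the boundary in Theorem 1.

### 4.3 Low-rank estimation and proof ingredients

The threshold $\tau=1$ is the analogue of the transition of Baik, Ben Arous and Péché (2005). Our spectral steps use trimming (Keshavan, Montanari and Oh 2010) and soft thresholding (Koltchinskii, Lounici and Tsybakov 2011).

In the lower bound, the precision matrix is a weak-signal form of the Bethe Hessian (Saade, Krzakala and Zdeborová 2014). Separating decodable samples from an unpredictable remainder is related to the decompositions of Göös, Pitassi and Watson (2017). Gaussian approximation uses the Stein-kernel inequality of Ledoux, Nourdin and Peccati (2015).

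## 5 Conclusion

For one-pass training of dot-product embeddings from a cold start, bits and samples trade in inverse proportion. With weak interactions, storing the samples of a block of IDs attains the exact threshold.

Our proofs assume uniform ID frequencies, centered Gaussian embeddings and one pass. They keep $\tau$ and $\kappa$ fixed, so for constant $b$ they show $t\to\infty$ without giving a rate. That rate, the exact constant at fixed $\beta$, and the effect of multiple epochs are not settled here.

## References

- Bai, Z.; Silverstein, J. 2010. *Spectral Analysis of Large Dimensional Random Matrices*. Springer.
- Baik, J.; Ben Arous, G.; Péché, S. 2005. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*
- Deng, W.; et al. 2021. DeepLight. *WSDM*.
- Desai, A.; Shrivastava, A. 2022. The trade-offs of model size in large recommendation models. arXiv:2207.10731.
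- Diakonikolas, I.; Gouleakis, T.; Kane, D.; Rao, S. 2019. Communication and memory efficient testing of discrete distributions. *COLT*.
- Dudeja, R.; Hsu, D. 2024. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.*
- Garg, S.; Hastings, J.; Pabbaraju, C.; Sharan, V. 2026. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
- Göös, M.; Pitassi, T.; Watson, T. 2017. Query-to-communication lifting for BPP. *FOCS*.
- Kapralov, M.; Krachun, D. 2019. An optimal space lower bound for approximating MAX-CUT. *STOC*.
- Keshavan, R.; Montanari, A.; Oh, S. 2010. Matrix completion from a few entries. *IEEE Trans. Inf. Theory*.
- Koltchinskii, V.; Lounici, K.; Tsybakov, A. 2011. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*
- Latała, R.; van Handel, R.; Youssef, P. 2018. The dimension-free structure of nonhomogeneous random matrices. *Invent. Math.*
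- Le, C.; Levina, E.; Vershynin, R. 2017. Concentration and regularization of random graphs. *Random Struct. Algorithms*.
- Ledoux, M.; Nourdin, I.; Peccati, G. 2015. Stein's method, logarithmic Sobolev and transport inequalities. *GAFA*.
- Li, H.; et al. 2017. Training quantized nets: a deeper understanding. *NeurIPS*.
- Li, S.; et al. 2023. Adaptive low-precision training for embeddings in click-through rate prediction. *AAAI*; arXiv:2212.05735.
- Liu, Y. P.; Nguyen, H.-A.; Singer, N.; Woodruff, D. 2026. Streaming complexity separations for dense and sparse graphs. arXiv:2605.09814.
- Nikdan, M.; Zandieh, A.; Alistarh, D.; Mirrokni, V. 2026. ECO: quantized training without full-precision master weights. arXiv:2601.22101.
- Pensia, A.; et al. 2026. Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.
- Raz, R. 2018. Fast learning requires good memory. *J. ACM*.
- Saade, A.; Krzakala, F.; Zdeborová, L. 2014. Spectral clustering of graphs with the Bethe Hessian. *NeurIPS*.
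- Shi, H.-J. M.; et al. 2020. Compositional embeddings using complementary partitions for memory-efficient recommendation systems. *KDD*.
- Talagrand, M. 1996. Transportation cost for Gaussian and other product measures. *GAFA*.
- Wu, Y.; et al. 2021. Streaming belief propagation for community detection. arXiv:2106.04805.
- Yang, J. A.; et al. 2020. Mixed-precision embedding using a cache. Preprint.
- Yun, S.-Y.; Lelarge, M.; Proutière, A. 2014. Streaming, memory limited algorithms for community detection. arXiv:1411.1279.

## Appendix A. Proofs

Put $N=2n$. "Whp" means with probability $1-o(1)$, and $C$ denotes absolute constants. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write

$$A\approx B\quad\text{if}\quad\mathbb E\|A-B\|_F^2=o(n).$$

The matrices compared in this way have squared Frobenius norm $O(n)$ surely, so a bound that holds whp suffices.

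We use four published results.

**(F1)** (Le, Levina and Vershynin 2017, Theorem 2.1.) Let a graph on $N$ vertices have adjacency matrix $A$ and independent edges of probability at most $\Delta/N$. The following holds with probability at least $1-1/N$. If deleting the edges at some $10N/\Delta$ or fewer vertices leaves all degrees at most $\Delta$, the resulting matrix satisfies $\|A'-\mathbb EA\|\le C\sqrt\Delta$.

In our applications $\Delta=\Theta(D)$ is at least twice the mean degree, and we *trim* the vertices of degree above $\Delta$. By Chernoff's bound, the expected number of trimmed vertices and edges is $ne^{-\Omega(D)}$. So the hypothesis holds whp.

**(F2)** (Talagrand 1996.) The quadratic Wasserstein distance satisfies $W_2^2(\nu,\mathcal N(0,\Sigma))\le2\|\Sigma\|\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,\Sigma))$.

**(F3)** (Ledoux, Nourdin and Peccati 2015, Proposition 3.1.) Suppose a centered vector $z$ satisfies $\mathbb E\langle z,\phi(z)\rangle=\mathbb E\langle\Psi(z),\nabla\phi(z)\rangle$ for all smooth test fields $\phi$. Then $W_2^2(\mathrm{law}(z),\mathcal N(0,I))\le\mathbb E\|\Psi(z)-I\|_F^2$. The matrix $\Psi$ is called a Stein kernel.

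**(F4)** (Latała, van Handel and Youssef 2018, Theorem 1.5.) Let a symmetric $N\times N$ matrix $E$ have independent centered entries bounded by $\sigma_*$, with variances summing to at most $\sigma^2$ in each row. For integers $q\ge1$,
$$(\mathbb E\|E\|^{2q})^{1/2q}\le2N^{1/2q}\sigma+C\sqrt q\,N^{1/q}\sigma_*.$$

### Setting and lemmas for the lower bound

We first study a rank-one stream. Index users and items together by $[N]$, and let $x\sim\mathcal N(0,I_N)$. The label of a pair has conditional mean $\mu_{ij}(x)$, where

$$
\frac1{n^2}\sum_{i,j}\mathbb E(\mu_{ij}(x)-\rho x_ix_j)^2=o(\rho^2).\tag{1}
$$

Each sample also shows the learner the flag $\mathbf 1\{|x_ix_j|>\rho^{-1/2}\}$. The entropy of this flag is $o(\rho^2)$.

The stream has $\mathrm{Poisson}(\tau nD)$ samples. The learner is deterministic and has $(\kappa+o(1))nD\log_2n$ bits, including its clock. Assume $\lambda<1$. Fix $\kappa'>\kappa$ and $\bar\lambda$ with $\sqrt{\tau\min\{\tau,\kappa'\}}<\bar\lambda<1$.

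Let $\mathcal G$ be the bipartite graph of sampled pairs. Its edges are independent, with probability $p\le\tau D/n$. Put $\Delta=2\tau D$ and $L=\lfloor\sqrt{\log n/\log D}\rfloor$, so that $L\to\infty$ and $\Delta^L=n^{o(1)}$. Define the constants

$$
w_0=2+\frac{2\tau}{1-\bar\lambda},\qquad c_0=\frac1{4w_0^2},\qquad c_1=2+4\tau .
$$

A graph $G$ with adjacency matrix $A_G$ is **tame** if:

- its degrees are at most $\Delta$;
- it has no cycle of length at most $4L+1$;
- some $w\in[1,w_0]^N$ satisfies $\rho^2A_Gw\le w-\mathbf 1$ entrywise.

Subgraphs of tame graphs are tame.

A *weighting* of $G$ is a symmetric matrix $W$ supported on its edges, with entries in $[-\rho,\rho]$. We identify a signed graph with its weighting by $\pm\rho$. Define

$$
\Lambda(W)=I+\mathrm{diag}\Big(\sum_jW_{ij}^2\Big)-W,
$$

and let $\bar\Lambda(W)$ be this matrix with its eigenvalues clipped to $[c_0,c_1]$. For tame $G$, let $\Gamma(W)_{ji}$ be the product of the weights on the path from $j$ to $i$ if their distance is at most $L$, and zero otherwise. Its diagonal entries are 1.

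**Lemma 1.** *Whp, every subgraph of $\mathcal G$ with at most $\kappa'nD$ edges can be made tame by deleting $o(nD)$ edges, uniformly over subgraphs.*

**Lemma 2.** *Let $W$ weight a tame graph, and obtain $W'$ by erasing some edges. For $1\le\ell\le L$, let $B^{(\ell)}_{ji}=\Gamma(W)_{ji}$ if $j$ is at distance $\ell$ from $i$ and the first edge of the path from $j$ to $i$ is erased. Let its other entries be zero. Then, uniformly,*

*(i) $\bar\Lambda(W)\approx\Lambda(W)$;*

*(ii) $\bar\Lambda(W')\Gamma(W)\approx I+\sum_{\ell=1}^LB^{(\ell)}$, and in particular $\bar\Lambda(W)^{-1}\approx\Gamma(W)$;*

*(iii) $\|B^{(\ell)}\|_F^2\le Nw_0(1-1/w_0)^\ell$.*

Split the stream into $K$ batches of independent $\mathrm{Poisson}(\alpha nD)$ sizes. Here $\alpha=\tau/K\le1$ is a constant, small enough that $\kappa+3\alpha\le\kappa'$ and (3) below holds. Let $M_k$ be the state after $k$ batches.

Say that **$\mathsf P(k)$ holds** if there are a random variable $F_k$, a signed graph $H_k$ and a vector $x^{(k)}$ such that:

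1. $M_k$ and $H_k$ are functions of $F_k$.
2. $H_k$ is tame, consists of pairs sampled in the first $k$ batches, and whp has at most $(\kappa+\alpha)nD$ edges.
3. Given $F_k$, the vector $x^{(k)}$ has law $\mathcal N(0,\bar\Lambda(H_k)^{-1})$. Also $\mathbb E\|x-x^{(k)}\|^2=o(n)$.
4. Given $x$, the pair $(F_k,x^{(k)})$ is independent of the later batches.

Property $\mathsf P(0)$ holds with $H_0$ empty and $x^{(0)}=x$.

**Lemma 3 (reading).** *Assume $\mathsf P(k)$. Let $Z$ be the next batch and $\theta=(F_k,Z)$. There are a tame signed graph $G$ of pairs sampled so far and a matrix $\Sigma$, both functions of $\theta$, such that $\Sigma\approx\Gamma(G)$ and the spectrum of $\Sigma$ lies in $[1/(c_1+2),\,2/c_0]$. Moreover, from $(\theta,x^{(k)})$ and fresh randomness one can generate $z$ with $z\mid\theta\sim\mathcal N(0,\Sigma)$ and $\mathbb E\|x-z\|^2=o(n)$.*

**Lemma 4 (compressing).** *$\mathsf P(k)$ implies $\mathsf P(k+1)$.*

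### Proof of Lemma 1

Trim $\mathcal G$ at degree $\Delta$. By (F1), whp its biadjacency matrix becomes $A'=p\mathbf 1\mathbf 1^\top+E$ with $\|E\|=O(\sqrt D)$. The expected number of edges on cycles of length at most $4L+1$ is at most $\sum_{r\le4L+1}(\tau D)^r=n^{o(1)}$. Remove these edges and the trimmed edges from the given subgraph. Call the result $G$, with biadjacency matrix $A\le A'$.

Let $f,g$ be nonnegative unit vectors and put $h=D^{1/10}$. Write $f=f_0+f_1$, where $f_1$ holds the entries above $h/\sqrt n$, and split $g$ in the same way. Since $\|f_1\|_1,\|g_1\|_1\le\sqrt n/h$, each term of $f^\top Ag$ involving $f_1$ or $g_1$ is at most $pn/h+\|E\|=o(D)$. For the remaining term, Cauchy–Schwarz gives

$$
(f_0^\top Ag_0)^2\le|G|\sum_{i,j}A'_{ij}f_{0,i}^2g_{0,j}^2\le\kappa'nD\Big(p+\frac{\|E\|h^2}{n}\Big)\le(\tau\kappa'+o(1))D^2 .
$$

Also $\|A\|\le\|A'\|\le(\tau+o(1))D$. Hence $\|\rho^2A_G\|\le\bar\lambda$ for large $n$.

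Put $w=(I-\rho^2A_G)^{-1}\mathbf 1$. Then $w\ge\mathbf 1$ and $\|w\|_2\le\sqrt N/(1-\bar\lambda)$. Writing $E$ also for its symmetric $N\times N$ extension, we have

$$
w_i=1+\rho^2(A_Gw)_i\le1+\frac\tau n\|w\|_1+\rho^2(Ew)_i\le w_0-1+\rho^2(Ew)_i .
$$

As $\|\rho^2Ew\|_2^2=O(n/D)$, only $O(n/D)$ vertices have $w_i>w_0$. Delete their $O(n)$ edges and reset their $w_i$ to 1. The remaining graph is tame. ∎

### Proof of Lemma 2

Fix a vertex $i$. The ball of radius $2L$ around it is a tree, which we root at $i$. Let $f$ be supported in this ball. For a vertex $j$ with parent $v$ and any $a_j>0$,

$$
2|W_{vj}f_vf_j|\le a_jf_j^2+W_{vj}^2f_v^2/a_j .
$$

Taking $a_j=1$ gives $f^\top\Lambda(W)f\le c_1\|f\|^2$. Taking $a_j=1-\eta w_j$ with $\eta=1/(2w_0^2)$ gives

$$
f^\top\Lambda(W)f\ge\sum_jf_j^2\Big(\eta w_j-\sum_vW_{jv}^2\frac{\eta w_v}{1-\eta w_0}\Big)
\ge\sum_jf_j^2\,\eta\Big(w_j-\frac{w_j-1}{1-\eta w_0}\Big)\ge c_0\|f\|^2 .
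$$

Thus the principal submatrix on the ball has spectrum in $[c_0,c_1]=:[s-r,s+r]$.

If $f$ is supported within distance $L$ of $i$, then $(\Lambda(W)-sI)^Lf$ involves only this submatrix, so its norm is at most $r^L\|f\|$. Every real $u$ satisfies $(|u-s|-r)_+\le(r/L)\,|(u-s)/r|^L$. The spectral theorem therefore gives

$$
\|(\Lambda(W)-\bar\Lambda(W))f\|\le r\|f\|/L.\tag{2}
$$

Taking $f=e_i$ proves (i).

Let $\gamma$ be column $i$ of $\Gamma(W)$. Since $\rho^2A_Gw\le(1-1/w_0)w$, its squared mass at depth $\ell$ is at most
$$((\rho^2A_G)^\ell\mathbf 1)_i\le w_0(1-1/w_0)^\ell.$$
This proves (iii) and gives $\|\gamma\|\le w_0$.

For (ii), write

$$
(\Lambda(W')\gamma)_j=\gamma_j+\sum_vW'_{jv}(W'_{jv}\gamma_j-\gamma_v).
$$

If $j$ has depth below $L$, each child $v$ contributes zero, because $\gamma_v=W_{jv}\gamma_j$. The value is therefore 1 at the root. At other such vertices it is $\gamma_j$ if the parent edge is erased, and at most $\rho^2|\gamma_j|$ in absolute value otherwise. The additional terms at depths $L$ and $L+1$ have squared norm $O((1-1/w_0)^L)=o(1)$. Apply (2) to $W'$ and $f=\gamma$, and sum over $i$. ∎

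### Proof of Lemma 3

**The batch matrix.** Let $A^\pm$ be the adjacency matrices of the pairs that occur in $Z$ with label $\pm1$. Each has independent edges given $x$. Trim the vertices that occur in more than $2\alpha D$ samples of $Z$, and let $J=\rho(A^+-A^-)$ after trimming. The two edge probabilities of a pair differ by at most $(\alpha D/n)|\mu_{ij}|$. By (F1) and (1), whp

$$
\|J\|\le C\sqrt\alpha+\rho\,\frac{\alpha D}n\|\mu\|_F\le C\sqrt\alpha+2\alpha\le c_0/2.\tag{3}
$$

Reset $J$ to zero if $\|J\|>c_0/2$.

The trimmed samples and the samples on repeated pairs are determined by the pairs alone, and their expected number is $o(n)$. The number of samples at a vertex is $\mathrm{Poisson}(\alpha D)$. Given $x$, the sum $2\rho\sum yx_ix_j$ over the whole batch has mean $2\alpha n+o(n)$ and variance $O(n)$, whp, by (1). Since $|x^\top Jx|\le\|x\|^2$, it follows that

$$
\mathrm{diag}\Big(\sum_jJ_{ij}^2\Big)\approx\alpha I,\qquad\mathbb E\,x^\top Jx=2\alpha n+o(n).\tag{4}
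$$

**The new covariance.** For $u\in[0,1]$ put

$$
\Lambda_u=\bar\Lambda(H_k)+u^2\alpha I-uJ,\qquad\Sigma=\Lambda_1^{-1}.
$$

The spectrum of $\Lambda_u$ lies in $[c_0/2,\,c_1+2]$.

Take the union of $H_k$ and the support of $J$, and discard the pairs lying in both. These number $O(D^2)$ in expectation. Let $G$ be a largest tame subgraph of the result. The union whp has at most $\kappa'nD$ edges, so by Lemma 1, $G$ whp omits only $o(nD)$ of them.

Let $W_u$ weight $G$ by $H_k$ on old edges and by $uJ$ on new edges. The signs of $G$ are those of $W_1$. The omitted edges contribute $o(n)$ to the squared Frobenius norm off the diagonal. On the diagonal, their contributions are bounded and sum to $o(n)$. By (4) and Lemma 2(i), $\Lambda_u\approx\Lambda(W_u)\approx\bar\Lambda(W_u)$, uniformly in $u$. Both outer matrices have bounded inverses, so Lemma 2(ii) gives $\Lambda_u^{-1}\approx\Gamma(W_u)$. In particular, $\Sigma\approx\Gamma(G)$.

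The matrix $\Gamma(W_u)$ has unit diagonal and equals $uJ$ on the new edges of $G$. Hence

$$
\frac{d}{du}\mathbb E\ln\det\Lambda_u=\mathbb E\langle\Lambda_u^{-1},2u\alpha I-J\rangle=2u\alpha N-u\,\mathbb E\|J\|_F^2+o(n)=2u\alpha n+o(n).
$$

Integrating gives

$$
\mathbb E\ln(\det\Lambda_1/\det\Lambda_0)=\alpha n+o(n).\tag{5}
$$

**The entropy calculation.** Because $x^{(k)}\mid F_k\sim\mathcal N(0,\Lambda_0^{-1})$,

$$
\begin{aligned}
\mathbb E\,\mathrm{KL}\big(\mathrm{law}(x^{(k)}\mid\theta)\,\|\,\mathcal N(0,\Sigma)\big)
={}&I(x^{(k)};Z\mid F_k)+\tfrac12\mathbb E\,x^{(k)\top}(\alpha I-J)x^{(k)}\\
&-\tfrac12\mathbb E\ln(\det\Lambda_1/\det\Lambda_0).
\end{aligned}\tag{6}
$$

In the middle term, replacing $x^{(k)}$ by $x$ costs $o(n)$, since $\|J\|\le1$. That term is then $o(n)$ by (4).

By item 4 of $\mathsf P(k)$, the first term is at most $I(x;Z)$. To bound this, compare $Z$ with a batch having fair labels and independent flags of the same marginal probability. A label of mean $\mu$ has divergence at most $\mu^2/2+\mu^4$ from a fair label. Also $\mu^4\le16v^4+4(\mu-v)^2$ whenever $|\mu|\le1$. Taking $v=\rho x_ix_j$ and using (1), we get

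$$
I(x;Z)\le\alpha nD\big(\rho^2/2+o(\rho^2)\big)=\alpha n/2+o(n).
$$

This cancels against (5), so (6) is $o(n)$. Let $z$ be the optimal coupling of $x^{(k)}$ to $\mathcal N(0,\Sigma)$, conditionally on $\theta$. Then (F2) gives $\mathbb E\|z-x^{(k)}\|^2=o(n)$. ∎

### Proof of Lemma 4

Take $\theta,G,\Sigma,z$ from Lemma 3. The state $M_{k+1}$ is a function of $\theta$.

**Choosing the decodable samples.** Call $\xi$ *advice of length $a$* if it is drawn from a kernel satisfying $\Pr(\xi\in\cdot\mid\theta)\le2^a\nu(\cdot)$ for some fixed probability measure $\nu$. An $a$-bit function of $\theta$ is such advice. Lengths add when further advice is drawn given $\theta$ and the earlier advice. The vector $z$ is advice of length $O(n)$, since the density of $\mathcal N(0,\Sigma)$ is at most $2^{O(n)}$ times that of $\mathcal N(0,(2/c_0)I)$.

Let $\Phi(a)$ be the supremum of $\mathbb E|H|$ over advice $\xi$ of length $a$ and signed graphs $H=h(M_{k+1},\xi)$ that are almost surely signed subgraphs of $G$. The function $\Phi$ is nondecreasing and at most $n\Delta$.

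Put $a_0=n\log n+nD\log D=o(nD\log n)$. Choose integers $q\to\infty$ with $q^2a_0=o(nD\log n)$. For some integer $0\le r<q$,
$$\Phi((r+1)qa_0)-\Phi(rqa_0)\le n\Delta/q.$$
Choose $(\xi,H)$ attaining $\Phi(rqa_0)$ to within 1. Draw $\xi$ independently of all other variables given $\theta$. Set $F_{k+1}=(M_{k+1},\xi)$ and $H_{k+1}=H$. By construction:

> $(*)$ Any signed subgraph of $G\setminus H$ that is determined by $F_{k+1}$ and further advice of length $O(a_0)$ has expected size $o(nD)$.

**The size of $H$.** A fixed graph with more than $g=(\kappa+\alpha)nD$ edges lies in $\mathcal G$ with probability at most $p^g$. Sum over the states and dominate the advice kernel by $2^{rqa_0}\nu$. Since $p\le n^{-1+o(1)}$,

$$
\Pr(|H|>g)\le2^{(\kappa+o(1))nD\log_2n}\,p^g\to0 .
$$

Also, $H$ is tame because $G$ is.

**The other samples do not affect the covariance.** Write $\mathbb E'$ for expectation given $(F_{k+1},z)$. We claim that

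$$
\mathbb E'\Sigma\approx\bar\Lambda(H)^{-1}.\tag{7}
$$

Apply Lemma 2(ii) with $W=G$ and $W'=H$. It gives $\bar\Lambda(H)\Sigma\approx I+\sum_\ell B^{(\ell)}$. The matrix $\bar\Lambda(H)$ is determined by $F_{k+1}$ and has a bounded inverse. By the geometric bound in Lemma 2(iii), it suffices to prove $\mathbb E'B^{(\ell)}\approx0$ for each fixed $\ell$.

Let $\pi_{ji}$ be the conditional probability that $B^{(\ell)}_{ji}\ne0$. Then $|\mathbb E'B^{(\ell)}_{ji}|\le\rho^\ell\pi_{ji}$ and $\sum_j\pi_{ji}\le\Delta^\ell$. The lists
$$\mathcal L_i=\{j:\pi_{ji}\ge1/D\}$$
are determined by $(F_{k+1},z)$ and have size at most $D\Delta^\ell$. Using $\pi_{ji}^2\le\pi_{ji}/D$ off the lists and $\pi_{ji}^2\le\pi_{ji}$ on them, we obtain

$$
\mathbb E\|\mathbb E'B^{(\ell)}\|_F^2\le D^{-\ell}\Big(\frac{N\Delta^\ell}{D}+\mathbb E\,\#\{(j,i):B^{(\ell)}_{ji}\ne0,\ j\in\mathcal L_i\}\Big).\tag{8}
$$

For each vertex $v$, define
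$$m_v=\max_i\,\#\{j\in\mathcal L_i:vj\in G\setminus H\}.$$
A pair counted in (8) is joined by a path whose first edge $jv$ lies in $G\setminus H$, with $v$ at distance $\ell-1$ from $i$. Each $v$ has at most $\Delta^{\ell-1}$ such vertices $i$. So the count is at most $\Delta^{\ell-1}\sum_vm_v$.

Now give $z$ as further advice. For each $v$, also give a maximizing index $i$, together with the signs of the $m_v$ edges and the positions of their other endpoints in $\mathcal L_i$. The total length is
$$O\big(n+n\log n+n\Delta\log(D\Delta^\ell)\big)=O(a_0).$$
This advice determines at least $\frac12\sum_vm_v$ signed edges of $G\setminus H$. By $(*)$, $\mathbb E\sum_vm_v=o(nD)$. Hence (8) is $o(n)$, which proves (7).

**Returning to one Gaussian.** Given $(\theta,\xi)$, the vector $z$ has law $\mathcal N(0,\Sigma)$. Gaussian integration by parts shows that $\mathbb E'\Sigma$ is a Stein kernel for the law of $z$ given $F_{k+1}$.

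Apply (F3) to $\bar\Lambda(H)^{1/2}z$, conditionally on $F_{k+1}$. By (7) and the spectral bounds on $\bar\Lambda(H)$, we can couple $z$ to a vector $x^{(k+1)}$ of conditional law $\mathcal N(0,\bar\Lambda(H)^{-1})$ with $\mathbb E\|z-x^{(k+1)}\|^2=o(n)$. This gives item 3 of $\mathsf P(k+1)$. Item 4 holds because all new variables were generated from $(\theta,x^{(k)})$ and fresh randomness. ∎

### Proof of Theorems 1(a) and 2(a)

**Rank one.** Since $K$ is constant, Lemma 4 gives $\mathsf P(K)$. Let $x_U,x_V$ be the user and item halves of $x$. Let $B$ be any function of the final state with $\|B\|\le4$ and $\|B\|_*\le4d$. Replacing $x$ by $x^{(K)}$, whose conditional covariance has norm at most $1/c_0$, gives

$$
|\mathbb E\,x_U^\top Bx_V|\le4d/c_0+o(n)=o(n).\tag{9}
$$

This holds for every sequence of learners and label laws. It is therefore uniform over learners, and over laws satisfying (1) at a given rate.

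**Reduction from rank $d$.** Increase $\tau$ slightly, preserving the strict hypothesis on $\lambda$, and supply $\mathrm{Poisson}(\tau nD)$ samples. The learner ignores samples after the first $T$, and outputs zero if fewer arrive. This multiplies $R^2$ by $1-o(1)$. Storing the clock adds $O(\log n)$ bits.

Fix one column $x$ of $X$ and condition on all the others. For a pair $(i,j)$, write $\rho\Theta_{ij}=s+v$ with $v=\rho x_ix_j$, and put $q=\tanh s$. Let $r=1-|q|$ for Theorem 1(a), and $r=(1-q^2)/2$ for Theorem 2(a). In both cases $r\le1-|q|$.

We define a rank-one stream as follows. On flagged pairs, its label has the true mean $\tanh(s+v)$. On unflagged pairs, where $|v|\le\rho^{1/2}$, its label has mean

$$
\mu_{ij}=\frac{\tanh(s+v)-q}{r}=\frac{1-q^2}{r}\cdot\frac{\tanh v}{1+q\tanh v}=\frac{1-q^2}{r}\,v\,\big(1+O(\rho^{1/2})\big).
$$

This lies in $[-1,1]$ for large $n$.

The true stream can be simulated from this one without extra memory. Pass flagged labels on unchanged. For an unflagged sample, output $\mathrm{sign}(q)$ with probability $|q|$, pass the label on with probability $r$, and otherwise output a fair sign. The resulting mean is $q+r\mu_{ij}=\tanh(s+v)$.

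It remains to check (1). Flags have probability $o(\rho^4)$ and contribute negligibly.

- For Theorem 1(a), $(1-q^2)/r=1+|q|$. Here $q$ is independent of $x$, and $\mathbb Eq^2\le\beta^2\to0$. By Markov's inequality, (1) holds whp over the other columns.
- For Theorem 2(a), $(1-q^2)/r=2$. So (1) holds with $2\rho$ in place of $\rho$, with the flags defined accordingly. This replaces $(\tau,\kappa,\lambda)$ by $(4\tau,4\kappa,4\lambda)$, and $4\lambda<1$.

Fix the random seeds, apply (9), and average. The exceptional values of the other columns contribute $o(1)\cdot O(n)$. Thus (9) holds uniformly for all columns of $X$.

**Conclusion.** Regard the learner's seed as part of $M$, and take
$$B=n^{-1}\mathbb E[\Theta\,\mathbf 1\{\|\Theta\|\le4n\}\mid M].$$
Then $\|B\|\le4$ and $\|B\|_*\le4d$. The event $\|\Theta\|>4n$ has exponentially small probability. Summing (9) over the columns gives

$$
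\mathbb E\|\mathbb E[\Theta\mid M]\|_F^2=n\,\mathbb E\langle B,\Theta\rangle+o(1)=o(n^2d).
$$

The conditional mean maximizes $R^2$, so $R^2\le o(1)$. ∎

### Proof of Theorem 1(b)

Choose $a\le1$ and $\tau'<\tau$ with $a\tau'>1$ and $a^2\tau'<\kappa$, and run Step 1 of Algorithm 1. Given $X$, the entries of $Y$ are independent, and each is nonzero with probability $p=1-e^{-\tau'D/n}$. Put $s=mp/D$, so that $s\to a\tau'>1$.

There are at most $(2en^2/h)^h$ possible matrices $Y$ with at most $h$ nonzero entries. For $h=\lfloor\kappa nD\rfloor$ this is less than $2^S$. So the memory and the stream suffice, except with exponentially small probability.

In the rest of this proof, $X$ and $\Theta$ are restricted to the block. Write $A^\sharp=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$, and set

$$
J=\rho Y^\sharp,\qquad P=\mathbb E[J\mid X],\qquad P_0=(s/m)\Theta^\sharp .
$$

Since $|\tanh u-u|\le|u|^3/3$,

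$$
\mathbb E\|P-P_0\|_F^2\le Cs^2\beta^4d.\tag{10}
$$

Fix $t_0,t_1$ with $2\sqrt{a\tau'}<t_0<t_1<1+a\tau'$. Apply (F4) with $\log n\ll q\ll D$. It gives $\|J-P\|\le t_0$ except with probability $n^{-\omega(1)}$. All errors below have polynomially bounded moments, so the exceptional events are negligible.

**The estimator.** Obtain $\hat P$ from $J$ by replacing each eigenvalue $u$ by $\mathrm{sign}(u)(|u|-t_0)_+$. Define $\hat\Theta$ by $\hat P=(s/m)\hat\Theta^\sharp$, and predict zero outside the block. On the good event,
$$\langle\hat P,P\rangle\ge\langle\hat P,J\rangle-t_0\|\hat P\|_*=\|\hat P\|_F^2.$$
Therefore

$$
\|P_0\|_F^2-\|P_0-\hat P\|_F^2\ge\tfrac12\|\hat P\|_F^2-2\|P-P_0\|_F^2 .
$$

By (10) and $\beta\to0$, it suffices to show that $J$ has $\Omega(d)$ eigenvalues above $t_1$ in expectation.

**Counting large eigenvalues.** The gradient of the log posterior density of $X$ given $Y$ is $-X+JX-F$, where
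$$F_i=\rho\sum_{j:\,J_{ij}\ne0}\tanh(\rho\langle X_i,X_j\rangle)\,X_j .$$
The support of $J$ is independent of $X$. Given $X_i$, Gaussian integration by parts shows that the mean of $F_i$ is within $s\rho^2\|X_i\|^3$ of $sX_i$. Its total variance is at most $s\rho^2(d+2)\|X_i\|^2$. Hence $\mathbb E\|F-sX\|_F^2=O(\beta^2nd)=o(nd)$.

Integration by parts under the posterior now gives, for uniformly bounded $g$,

$$
\mathbb E\langle((1+s)I-J)X,\ g(J)X\rangle=d\,\mathbb E\,\mathrm{tr}\,g(J)+o(nd).\tag{11}
$$

Given $X$, the entries of the off-diagonal block of $J-P$ are independent, centered and $o(1)$, with variances $(1+o(1))s/m$. Also $\mathbb E\|P\|_F^2=O(d)=o(n)$. By the square case of the Marchenko–Pastur theorem under Lindeberg's condition (Bai and Silverstein 2010, Chapter 3), the spectral distribution of $J$ approaches the semicircle law of variance $s$. For $s>1$, the integral of $1/(1+s-u)$ against this law is $1/s$.

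Take $g(u)=\mathbf 1\{u\le t_1\}/(1+s-u)$ in (11). Let $\Pi$ project onto the eigenvectors of $J$ with eigenvalue above $t_1$. We obtain

$$
\mathbb E\|\Pi X\|_F^2=2md\,(1-1/s-o(1)).
$$

Finally, $\|\Pi X\|_F^2\le\|X\|^2\,\mathrm{rank}\,\Pi$, and $\|X\|^2\le4m$ except with exponentially small probability. Thus $\mathbb E\,\mathrm{rank}\,\Pi=\Omega(d)$. ∎

### Proof of Theorem 2(b)

Run Algorithm 1 with $a=\lambda/\tau$ and $\tau'=\tau/4$. Then $s\to\lambda/4$ and $a^2\tau'\le\kappa/4$. Put $\varepsilon=\lambda^{-1}+\beta^4$.

**Memory.** By the count in the previous proof, $Y$ whp fits in $S/2$ bits. Since $\mathbb E|\mathrm{SR}(u)|=|u|$, the total $\ell_1$ norm of all integer increments has expectation $O(Td)$. It is therefore at most $ndD^2$ whp. There are $2^{O(nd\log D)}$ pairs of integer tables within this norm, and $nd\log D=o(S)$. So the algorithm aborts with probability $o(1)$, which costs $o(1)$ in $R^2$.

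**The block.** Let $U_0,V_0$ be the rows of $U,V$ in the block. By (F1) and (10), the trimmed matrix satisfies
$$\rho Y=(s/m)U_0V_0^\top+E_1+E_2,$$
with $\|E_1\|\le C\sqrt s$ whp and $\mathbb E\|E_2\|_F^2\le Cs^2\beta^4d$.

Its best rank-$d$ approximation is $\rho YQQ^\top$. Let $A=\rho YQQ^\top-(s/m)U_0V_0^\top$. Optimality gives $\|A\|_F^2\le2\langle A,E_1+E_2\rangle$. Since $A$ has rank at most $2d$,
$$\|A\|_F\le2\sqrt{2d}\,\|E_1\|+2\|E_2\|_F.$$

Except with exponentially small probability, the squared singular values of each of $U,V,U_0,V_0$ are within a factor 2 of its number of rows. Multiplying $A$ on the right by $I-QQ^\top$ therefore gives

$$
\mathbb E\|(I-QQ^\top)V_0\|_F^2\le(C\varepsilon+o(1))\,md.\tag{12}
$$

On the exceptional events we used the trivial bound $\|V_0\|_F^2$.

**The extensions.** Put $\hat U=n^2\tilde U/(\rho T'\sqrt m)$. Given $X$ and $Q$, its mean is $\rho^{-1}\tanh(\rho UV_0^\top)Q$, with $\tanh$ applied entrywise. This mean differs from $UV_0^\top Q$ by at most $C\beta^4nmd$ in expected squared norm.

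Rounding adds variance at most $1/4$ per coordinate, so one increment has second moment at most $\frac54md/n$. The total variance of $\hat U$ is therefore at most
$$\frac{5n^3dD}{4T'}=(5+o(1))\,\frac{nmd}{\lambda}.$$
Together with (12), this gives

$$
\mathbb E\|\hat UQ^\top-UV_0^\top\|_F^2\le(C\varepsilon+o(1))\,nmd.
$$

Multiply on the left by $I-Q'Q'^\top$ and use the least singular value of $V_0$. This yields
$$\mathbb E\|(I-Q'Q'^\top)U\|_F^2\le(C\varepsilon+o(1))\,nd,$$
which is (12) with users in place of items and $n$ in place of $m$.

The same calculation applies to Step 3, whose total variance is at most $(5+o(1))n^2d/\tau$. Since $\tau\ge\lambda$, we conclude that $\mathbb E\|\hat\Theta-\Theta\|_F^2\le(C\varepsilon+o(1))\,n^2d$. ∎
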